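\documentclass{article}
\usepackage[left=1.3in,right=1.3in,top=1.2in,bottom=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\PS}{\mathcal{PS}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}_{\G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pn}[1]{|\!|\!| #1|\!|\!|}

\title{Higher-Order Fault Tolerant ML:\\ Optimal and Tuning-Free Synchronous Training}
\author{Claude}
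\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Byzantine-robust stochastic convex optimization (SCO) when workers report Hessians, or derivatives of any order, along with their stochastic gradients. \citet{DL} asked what such information can do against faulty workers. We determine the minimax excess loss up to constant factors. With $m$ workers, a Byzantine fraction $\delta$ bounded away from $1/2$, and $T$ rounds, it is
\[
\frac{D\,\omega(D/T^{3/2})}{\sqrt T}+\frac{D\sigma}{\sqrt T}\sqrt{\delta+\frac1m}+\sqrt\delta D\xi~.
\]
Here $D$ is the diameter, $\sigma$ the gradient noise, $\xi$ the heterogeneity, and $\omega(r)$ the error of the workers' local models at distance $r$. Thus higher derivatives cannot lower the last two terms, while accurate Hessians reduce the first to $T^{-7/2}$ and $p$-th derivatives reduce it to $T^{-(3p+1)/2}$. One anytime algorithm attains this bound, given only $D$, $\delta$ and $p$. To our knowledge, it is the first method to reach the optimal higher-order rates while adapting to unknown noise and smoothness, even on a single fault-free machine.
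\end{abstract}

\section{Introduction}
Large machine learning (ML) models are trained on many machines, whose data may differ and whose reports cannot all be trusted. The Byzantine model describes this situation by letting a fraction $\delta$ of the $m$ workers send arbitrary, coordinated messages \citep{Blanchard,Yin}.

The standard defense has two parts. A robust aggregator keeps the influence of faulty workers proportional to the spread of the honest reports \citep{Allouah}, and the history of each worker is used to shrink that spread \citep{Alistarh,K21}. For convex problems, \citet{DL} combine the Centered Trimmed Meta Aggregator (CTMA) with the double-momentum method $\mu^2$-SGD. They obtain the excess loss
\begin{equation}\label{eq:DL}
O\left(\frac{G^*D+LD^2}{T}+\frac{D\tilde\sigma}{\sqrt T}\sqrt{\delta+\frac1m}+\sqrt\delta D\xi\right),
\end{equation}
where $L$ is the smoothness, $G^*$ is the gradient norm at the optimum, and $\tilde\sigma$ can be as large as a multiple of $\sigma+LD$. Their learning rate does not depend on the noise. They ask whether stochastic second-order information, as used by the noise-adaptive Extra-Newton method \citep{Extra}, can reduce the variance further and make faults easier to handle.

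There are three obstacles to using such information well. First, assumptions on the workers' gradients do not make their Hessians close in operator norm, so Hessians cannot simply be aggregated as vectors. Second, optimal higher-order methods choose their weights from the replies, which lets both the noise and the adversary affect those weights. Third, the errors that should determine the step size may be invisible during training: a rare sample, or a small bias from colluding workers, need not show up in the observed residuals.

In this work we overcome these obstacles and answer the question for every order. Our contributions:
\begin{itemize}
\item \textbf{Meta-Aggregation of Paths and Models:} We give two procedures built on a standard robust aggregator. One controls the cumulative error of a stream of raw gradients. The other solves a local problem from the workers' models, with no similarity assumption on their higher derivatives.
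\item \textbf{Optimal Tuning-Free Training:} Our method keeps a certificate of accuracy and repeatedly audits it with fresh samples. The audit supplies the step size and the trimming threshold. With stochastic Hessians of error $\sigma_H$, and true Hessians that are $L_2$-Lipschitz, the excess loss is
\begin{equation}\label{eq:second}
O\left(\frac{L_2D^3}{T^{7/2}}+\frac{\sigma_HD^2}{T^2}+\frac{D\sigma}{\sqrt T}\sqrt{\delta+\frac1m}+\sqrt\delta D\xi\right).
\end{equation}
None of $L_2,\sigma_H,\sigma,\xi,T$ is known to the algorithm. Theorem~\ref{thm:main} covers all orders and all H\"older exponents.
\item \textbf{Matching Lower Bounds:} Every term of Theorem~\ref{thm:main} is necessary, also for randomized algorithms (Theorem~\ref{thm:lower}). The last two terms remain even if workers reveal their samples. In the worst case, higher-order information therefore saves rounds but gives no further variance reduction.
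\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
Method & Byzantine & Noise & Optimization terms & Tuned to\\
\midrule
\citet{DL} & yes & yes & $(G^*+L)/T$ & $L$\\
\citet{Extra} & no & yes & $L_2/T^3+\sigma_H/T^{3/2}$ & --\\
\citet{Agafonov} & no & yes & $L_2/T^3+\sigma_H/T^{2}$ & $L_2,\sigma,\sigma_H$\\
\citet{C22} & no & no & $L_2/T^{7/2}$ & --\\
\midrule
This work, gradients only & yes & yes & $L/T^2$ & --\\
This work, Hessians & yes & yes & $L_2/T^{7/2}+\sigma_H/T^2$ & --\\
\bottomrule
\end{tabular}
\caption{Convex rates for $D=1$. The last column lists the smoothness and noise parameters that must be known.}
\end{table}

\paragraph{Related Work.}
\citet{Shi} and \citet{Gaucher} study accelerated first-order Byzantine methods, and the former leave second-order methods to future work. Robust Newton-type methods appear in \citet{Ghosh} and in the recent preprint \citep{Hull}. We know of no earlier minimax rate for higher-order oracles with Byzantine workers.

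For exact fault-free oracles, the rate $T^{-7/2}$ goes back to \citet{MS}. The line search was removed, for all orders, by \citet{KG} and \citet{C22}. Recent work retains this rate with inexact or stochastic Hessians from a single fault-free oracle; see the survey by \citet[Section 17.5]{Survey}. Lower bounds were given by \citet{ASS} for deterministic methods and, up to logarithms, by \citet{Garg} for randomized ones.

We use several known ideas. Monitoring cumulative gradients and inner products is due to \citet{Alistarh}, and trimming around a robust anchor is the idea of CTMA. Our local solver adapts the reweighting loop of \citet{Sever}. Our acceleration step draws on anytime averaging \citep{Cutkosky}, contracted objectives \citep{DN}, ball-restricted steps \citep{C20,C24}, and momentum damping \citep{C22}. Accuracy certificates are due to \citet{NOR}, gap-reduction phases appear in \citet{Lan}, and stochastic validation bounds in \citet{LNS}. What is new is a gap-reduction step that fails only when the gap is already at the error level, and its combination with robust audits.

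\section{Setting}
A parameter server ($\PS$) communicates with $m$ workers. An unknown set $\G$ of at least $(1-\delta)m$ workers is honest, and $\B=[m]\setminus\G$ is Byzantine. We take $\delta m$ to be an integer and $\delta\le\delta_0$ for a fixed $\delta_0<1/2$. Each honest worker has a convex loss $f_i$ on a compact convex set $\K\subseteq\R^d$. For an output $x_T\in\K$, let
\[
f(x):=\frac1{|\G|}\sum_{i\in\G}f_i(x)~,\qquad \textrm{ExcessLoss}:=\E f(x_T)-\min_{x\in\K}f(x)~.
\]
If $f_i$ is not differentiable, $\nabla f_i$ is a fixed selection of subgradients, and $\nabla f$ is the average of these selections.

In each round the $\PS$ broadcasts a point $y\in\K$. Honest worker $i$ draws a fresh sample and returns a \emph{local model}: a continuous map $M^{(i)}:\K\to\R^d$ that approximates $\nabla f_i$ near $y$. Its value $g^{(i)}:=M^{(i)}(y)$ is the usual stochastic gradient. Given the past, the honest replies are independent. Byzantine workers return arbitrary continuous maps. They know the problem, the algorithm, and all honest replies up to and including the current round. All maps and selections are taken to be measurable.

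\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $B(y,r)$ for the closed ball, $\Pi_\K$ for the projection, and $\alpha_{j:t}=\sum_{k=j}^t\alpha_k$. A bar denotes the average over $\G$, and $\Var(x^{(i)}):=\frac1{|\G|}\sum_{i\in\G}\|x^{(i)}-\bar x\|^2$. We set $\kappa:=\delta+1/m$. The constant $C$, which may change from line to line, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\delta_0$ and on the integer $p$ below.

\paragraph{Assumptions.} The following hold for all $x,y\in\K$, conditionally on the past.\\
\textbf{Bounded Diameter}: $\|x-y\|\le D$.\\
\textbf{Bounded Variance}: for each $i\in\G$,
\begin{equation}\label{eq:var}
\E g^{(i)}=\nabla f_i(y)~,\qquad \E\|g^{(i)}-\nabla f_i(y)\|^2\le\sigma^2~.
\end{equation}
\textbf{Heterogeneity}:
\begin{equation}\label{eq:het}
\frac1{|\G|}\sum_{i\in\G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\xi^2~.
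\end{equation}
\textbf{Model Accuracy}: let $R^{(i)}(x):=M^{(i)}(x)-M^{(i)}(y)-\nabla f_i(x)+\nabla f_i(y)$. For every $r>0$,
\begin{equation}\label{eq:model}
\E\sup_{x\in\K\cap B(y,r)}\Big(\|\bar R(x)\|^2+\frac{\delta}{|\G|}\sum_{i\in\G}\|R^{(i)}(x)\|^2\Big)\le\omega(r)^2~.
\end{equation}
Here $\omega$ is nondecreasing, and for some integer $p\ge1$ we have $\omega(\lambda r)\le\lambda^p\omega(r)$ for all $\lambda\ge1$.

If each honest worker has $\E\sup_{x\in\K\cap B(y,r)}\|R^{(i)}(x)\|^2\le\omega_0(r)^2$, then Eq.~\eqref{eq:model} holds with $\omega=\sqrt2\,\omega_0$. Taylor's theorem gives the main examples.
\begin{enumerate}
\item \emph{Gradients only.} Take $M^{(i)}\equiv g^{(i)}$. Then $\omega_0(r)=Lr$ for $L$-smooth $f_i$, and $\omega_0(r)=2G$ if $\|\nabla f_i\|\le G$.
\item \emph{Hessians.} Let $f_i$ be convex with an $L_2$-Lipschitz Hessian on a neighborhood of $\K$. The worker also sends a symmetric, possibly biased, matrix $H$ with $\E\|H-\nabla^2f_i(y)\|^2\le\sigma_H^2$. The $\PS$ replaces $H$ by its positive semidefinite part $H_+$, which at most doubles the error. For $M^{(i)}(x)=g^{(i)}+H_+(x-y)$ we get $\omega_0(r)=2\sigma_Hr+L_2r^2/2$.
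\item \emph{Order $p$.} Let $\nabla^pf_i$ be $\gamma$-H\"older with constant $L_p$, where $\gamma\in[0,1]$. The worker sends estimates of $\nabla^jf_i(y)$ with mean squared error at most $\sigma_j^2$, for $2\le j\le p$. The Taylor model has $\omega_0(r)=\sum_{j=2}^p\sigma_jr^{j-1}+L_pr^{p-1+\gamma}$.
\end{enumerate}
Our target rate is
\begin{equation}\label{eq:rate}
\varepsilon(T):=\frac{D\,\omega(D/T^{3/2})}{\sqrt T}+D\sigma\sqrt{\frac{\kappa}{T}}+\sqrt\delta D\xi~.
\end{equation}

\section{Robust Aggregation and Meta-Aggregators}
Both procedures in this section use a standard aggregator as a black box.

\begin{definition}\label{def:agg}
A rule $\A$ is \textbf{$(c\delta,\delta)$-robust} if, for all vectors $x^{(1)},\dots,x^{(m)}$ and every $\G$ with $|\G|\ge(1-\delta)m$,
\[
\|\A(x^{(1)},\dots,x^{(m)})-\bar x\|^2\le c\delta\,\Var(x^{(i)})~.
\]
\end{definition}
\citet{Allouah} prove this inequality for the coordinate-wise trimmed mean, with $c=\frac{6}{1-2\delta}(1+\frac{\delta}{1-2\delta})$, when $|\G|=(1-\delta)m$. A larger $\G$ is handled by averaging over its subsets of that size and applying Jensen's inequality. We fix any such $\A$ with $c\le C$.

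\subsection{Path Trimmed Meta Aggregator (PTMA)}
Applying $\A$ separately in each round allows the errors to add up. We therefore trim whole trajectories. For a sequence $X=(X_1,\dots,X_n)$ and $t\le n$, define
\[
\pn{X}_t:=\max\Big\{\max_{j\le t}\|X_{1:j}\|,\ \Big(\sum_{j\le t}\|X_j\|^2\Big)^{1/2}\Big\}~.
\]
This seminorm is nondecreasing in $t$ and is at most $\sum_{j\le t}\|X_j\|$. Algorithm~\ref{alg:ptma} costs two calls to $\A$ and $O(dm)$ further operations per step.

\begin{algorithm}[H]
\caption{Path Trimmed Meta Aggregator (PTMA)}\label{alg:ptma}
\begin{algorithmic}
\State \textbf{Input:} threshold $\Theta>0$.
\For{$t=1,\dots,n$}
\State Receive $X_t^{(1)},\dots,X_t^{(m)}$.
\State Compute the anchors $U_t=\A(X^{(1)}_{1:t},\dots,X^{(m)}_{1:t})$ and $V_t=\A(X^{(1)}_t,\dots,X^{(m)}_t)$.
\State Give worker $i$ the score $\max\big\{\max_{j\le t}\|X^{(i)}_{1:j}-U_j\|,\ (\sum_{j\le t}\|X_j^{(i)}-V_j\|^2)^{1/2}\big\}$.
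\State Let $S_t$ be the set of workers whose score is at most $\Theta$.
\State \textbf{Output} the average $\hat X_t$ of $X^{(i)}_t$ over $S_t$ (zero if $S_t=\emptyset$).
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ptma}
Let $\Lambda^2:=\frac1{|\G|}\sum_{i\in\G}\pn{X^{(i)}-\bar X}_n^2$. If $\Theta\ge(3+2\sqrt c)\Lambda$, then
\[
\pn{\hat X-\bar X}_n\le12\,\delta\Theta+64\,\Lambda^2/\Theta~.
\]
\end{lemma}
\begin{proof}
Write $Y^{(i)}=X^{(i)}-\bar X$. Definition~\ref{def:agg} gives $\|U_j-\bar X_{1:j}\|^2\le c\delta\Lambda^2$ for all $j$, and $\sum_j\|V_j-\bar X_j\|^2\le c\delta\Lambda^2$. Hence the score of any worker $i$ at time $t$ differs from $\pn{Y^{(i)}}_t$ by at most $\sqrt{c\delta}\Lambda\le\Theta/2$.

Let $\G_0=\{i\in\G:\pn{Y^{(i)}}_n\le\Theta/2\}$. Then $\G_0\subseteq S_n\subseteq\dots\subseteq S_1$, and
\[
|\G\setminus\G_0|\le\frac{4|\G|\Lambda^2}{\Theta^2}\le\frac{|\G|}2~,\qquad \sum_{i\in\G\setminus\G_0}\pn{Y^{(i)}}_n\le\frac{2m\Lambda^2}{\Theta}~.
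\]
In particular $|S_t|\ge m/4$. Let $\tilde Y^{(i)}_t=Y^{(i)}_t\mathbf 1\{i\in S_t\}$. Looking at the last time at which $i\in S_t$ shows that $\pn{\tilde Y^{(i)}}_n\le3\Theta/2$ for every $i$. Since $\sum_{i\in\G}Y^{(i)}=0$, the sequence $Y:=\sum_{i=1}^m\tilde Y^{(i)}$ equals $\sum_{i\notin\G_0}\tilde Y^{(i)}-\sum_{i\in\G\setminus\G_0}Y^{(i)}$. Therefore
\[
\pn{Y}_n\le\Big(\delta m+\frac{4m\Lambda^2}{\Theta^2}\Big)\frac{3\Theta}2+\frac{2m\Lambda^2}\Theta=m\Big(\frac{3\delta\Theta}2+\frac{8\Lambda^2}\Theta\Big)~.
\]
Finally, $\hat X_t-\bar X_t=\beta_tY_t$, where $\beta_t=1/|S_t|$ is nondecreasing and at most $4/m$. The identity $\sum_{j\le t}\beta_jY_j=\beta_tY_{1:t}-\sum_{j<t}(\beta_{j+1}-\beta_j)Y_{1:j}$ then gives $\pn{\hat X-\bar X}_n\le(8/m)\pn{Y}_n$.
\end{proof}

\subsection{Robust Local Solver}
Given $m$ continuous vector fields on a compact convex set $W$, we want an approximately stationary point of their honest average. Algorithm~\ref{alg:solver} compares the fields only at candidate solutions, so a pointwise bound such as Eq.~\eqref{eq:het} is enough. It needs no communication.

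\begin{algorithm}[H]
\caption{Robust Local Solver}\label{alg:solver}
\begin{algorithmic}
\State \textbf{Input:} continuous maps $F^{(1)},\dots,F^{(m)}:W\to\R^d$.
\State \textbf{Initialize:} $\pi=(1,\dots,1)$.
\While{$\pi\ne0$}
\State Find $w\in W$ with $\ip{\sum_i\pi_iF^{(i)}(w)}{w-u}\le0$ for all $u\in W$.
\State Set $h=\A(F^{(1)}(w),\dots,F^{(m)}(w))$ and record $(w,h)$.
\State Set $q_i=\|F^{(i)}(w)-h\|^2$ and $q=\max\{q_i:\pi_i>0\}$.
\State If $q=0$, leave the loop. Otherwise set $\pi_i\gets\pi_i(1-q_i/q)$ for all $i$.
\EndWhile
\State \Return the recorded pair with the smallest value of $\max_{u\in W}\ip{h}{w-u}$.
\end{algorithmic}
\end{algorithm}

The point $w$ exists by Brouwer's theorem, applied to $w\mapsto\Pi_W(w-\sum_i\pi_iF^{(i)}(w))$. Each update sets a positive weight to zero, so there are at most $m$ passes.

\begin{lemma}\label{lem:solver}
Let $V:=\sup_{w\in W}\Var(F^{(i)}(w))$. The output of Algorithm~\ref{alg:solver} satisfies
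\[
\|h-\bar F(w)\|\le C\sqrt{\delta V}~,\qquad\max_{u\in W}\ip{h}{w-u}\le C\operatorname{diam}(W)\sqrt{\delta V}~.
\]
\end{lemma}
\begin{proof}
The first bound holds for every recorded pair by Definition~\ref{def:agg}. It suffices to prove the second for one pair.

Call a pass \emph{balanced} if $\sum_\B\pi_iq_i\le\sum_\G\pi_iq_i$. The inequality $\sum_\G(1-\pi_i)\le\sum_\B(1-\pi_i)$ holds initially and is preserved by unbalanced passes. It implies
\begin{equation}\label{eq:inv}
\sum_{i\in\G}(1-\pi_i)\le\delta m~,\qquad\sum_{i=1}^m\pi_i\ge(1-2\delta)m>0~.
\end{equation}
An unbalanced pass has $q>0$, so the loop cannot end after unbalanced passes alone. Consider the first balanced pass, at which Eq.~\eqref{eq:inv} still holds. With all fields evaluated at the current $w$,
\[
\sum_{i=1}^m\pi_i(F^{(i)}-h)=|\G|(\bar F-h)-\sum_{i\in\G}(1-\pi_i)(F^{(i)}-h)+\sum_{i\in\B}\pi_i(F^{(i)}-h)~.
\]
The first term has norm at most $m\sqrt{c\delta V}$. By Cauchy--Schwarz, Eq.~\eqref{eq:inv} and balance, each of the other two has norm at most $(\delta m\sum_\G q_i)^{1/2}$, and $\sum_\G q_i\le m(1+c\delta)V$. Dividing by $\sum_i\pi_i$ shows that $h$ is within $C\sqrt{\delta V}$ of the $\pi$-weighted average of the $F^{(i)}(w)$. The choice of $w$ gives the claim.
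\end{proof}

\section{Synchronous Robust Training}
Training proceeds in epochs of doubling length. Each epoch measures the accuracy of the current point and tries to improve it by a constant factor, with all parameters set from the measurement. A second measurement decides whether to keep the result.

\subsection{Certificates and Audits}
The $\PS$ does not know $\min_\K f$. It instead tracks an upper bound on the excess loss that can be estimated from gradients at known points.

\begin{definition}\label{def:cert}
A \textbf{certificate} $\Cert$ consists of a point $x\in\K$ and finitely many triples $(a_j,z_j,w_j)\in[0,1]\times\K\times\K$ with $\sum_ja_j=1$, such that
\[
f(x)-f(u)\le\ell_\Cert(u):=\sum_ja_j\ip{\nabla f(z_j)}{w_j-u}\qquad\text{for all }u\in\K~.
\]
Its gap is $\Gap(\Cert):=\max_{u\in\K}\ell_\Cert(u)$.
\end{definition}
Thus $\Gap(\Cert)\ge f(x)-\min_\K f\ge0$. By convexity, any $x$ with the single triple $(1,x,x)$ is a certificate.

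Fix $x_\circ\in\K$. For $w,u\in\K$ define $P_wg:=(Dg,\ip{g}{w-x_\circ})\in\R^{d+1}$ and $\phi(u):=((x_\circ-u)/D,1)$. Then
\begin{equation}\label{eq:lift}
\ip{g}{w-u}=\ip{P_wg}{\phi(u)}~,\qquad\|\phi(u)\|\le\sqrt2~,\qquad D\|g\|\le\|P_wg\|\le\sqrt2D\|g\|~.
\end{equation}
The procedure $\textsc{Audit}(\Cert,n)$ queries each $z_j$ in $\lceil na_j\rceil$ rounds, ignoring triples of zero weight. Let $\tilde g^{(i)}_j$ be the mean of worker $i$'s gradients at $z_j$, and let $U^{(i)}=\sum_ja_jP_{w_j}\tilde g_j^{(i)}$. The audit returns
\[
s:=\max\Big\{0,\ \max_{u\in\K}\ip{\A(U^{(1)},\dots,U^{(m)})}{\phi(u)}\Big\}~.
\]
For a certificate with $J$ triples it uses at most $n+J$ rounds.

\begin{lemma}\label{lem:audit}
Conditionally on the past, $\E|s-\Gap(\Cert)|\le CD(\sigma\sqrt{\kappa/n}+\sqrt\delta\,\xi)\le C\varepsilon(n)$.
\end{lemma}
\begin{proof}
Let $U=\sum_ja_jP_{w_j}\nabla f(z_j)$. By Eq.~\eqref{eq:lift} and Definition~\ref{def:agg},
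\[
|s-\Gap(\Cert)|\le\sqrt2\Big(\|\bar U-U\|+\sqrt{c\delta\Var(U^{(i)})}\Big)~.
\]
For $i\in\G$ we have $\E\|U^{(i)}-\E U^{(i)}\|^2\le2D^2\sigma^2\sum_ja_j^2/\lceil na_j\rceil\le2D^2\sigma^2/n$. These errors are uncorrelated across honest workers, so $\E\|\bar U-U\|^2\le4D^2\sigma^2/(nm)$. Jensen's inequality and Eq.~\eqref{eq:het} give $\frac1{|\G|}\sum_{i\in\G}\|\E U^{(i)}-U\|^2\le2D^2\xi^2$. Hence $\E\Var(U^{(i)})\le2D^2(\sigma^2/n+\xi^2)$, and the claim follows.
\end{proof}

\subsection{Robust Gap Reduction}
Set $Q:=12\cdot4^p$. Each step of Algorithm~\ref{alg:reduce} uses two rounds. The first collects models and finds a good point nearby. The second collects fresh gradients at that point. The models affect only the choice of the point and of its weight, so their errors enter like noise and do not accumulate as bias. The weight is fixed before the fresh gradients are drawn.

\begin{algorithm}[H]
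\caption{$\textsc{Reduce}(\Cert,s,n)$}\label{alg:reduce}
\begin{algorithmic}
\State \textbf{Input:} a certificate $\Cert$ with point $x_0$, a scale $s>0$, an integer $n\ge Q$.
\State \textbf{Initialize:} $\tau=Q/n$, $\rho=4D/\sqrt n$, $\eta=D^2/s$, $v_0=x_0$, $\alpha_0=1$.
\State Start PTMA with $\Theta=s/(1000\,\delta)$, where $\Theta=\infty$ if $\delta=0$.
\For{$t=1,\dots,n$}
\State Let $z(w)=(1-\tau)x_{t-1}+\tau w$ and $W_t=\K\cap B(v_{t-1},\rho)$.
\State Query $y_t=z(v_{t-1})$ and receive models $M_t^{(i)}$.\hfill$\triangleright$ \textit{model round}
\State Run Algorithm~\ref{alg:solver} on $W_t$ with $F^{(i)}=M_t^{(i)}\circ z$, obtaining $(w_t,h_t)$.
\State Set $\alpha_t=\max\{\alpha\in[0,\tau]:\|\Pi_\K(v_{t-1}-\eta\alpha h_t)-v_{t-1}\|\le\rho\}$.
\State Query $z_t=z(w_t)$ and receive gradients $g_t^{(i)}$.\hfill$\triangleright$ \textit{gradient round}
\State Pass $X_t^{(i)}=\alpha_tP_{w_t}g_t^{(i)}$ to PTMA.
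\State Let $\hat g_t$ be the average of $g_t^{(i)}$ over $S_t$ (zero if $S_t=\emptyset$), and update
\[
v_t=\Pi_\K(v_{t-1}-\eta\alpha_t\hat g_t)~,\qquad x_t=\frac{\alpha_{0:t-1}x_{t-1}+\alpha_tw_t}{\alpha_{0:t}}~.
\]
\EndFor
\State \textbf{Output:} $x_n$, with the triples of $\Cert$ and all $(\alpha_t,z_t,w_t)$, every weight divided by $\alpha_{0:n}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reduce}
The output $\Cert'$ of Algorithm~\ref{alg:reduce} is always a certificate. There are a constant $c_0=c_0(\delta_0)>0$ and a random variable $Z\ge0$, with $\E Z\le C\varepsilon(n)$ conditionally on the past, such that on every sample path
\[
\Gap(\Cert)\le2s\ \text{ and }\ Z\le c_0s\qquad\Longrightarrow\qquad\Gap(\Cert')\le6s/Q~.
\]
\end{lemma}
The proof is in Appendix~\ref{app:reduce}. Each step with $\alpha_t<\tau$ subtracts $8s/n$ from an upper bound on the unnormalized gap. Gaps are nonnegative, so most steps must have full weight, and these steps dilute the old certificate. The models are used only within distance $\tau\rho=4QD/n^{3/2}$ of their centers, which explains the scale in Eq.~\eqref{eq:rate}.

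\subsection{Synchronous Audited Training}
\begin{algorithm}[H]
\caption{Synchronous Audited Training}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\K$, $D$, $\delta$, $p$.
\State \textbf{Initialize:} query $x_\circ$ and run Algorithm~\ref{alg:solver} on the models with $W=\K$, obtaining $w$.
\State Let $\Cert_0$ be the point $w$ with the triple $(1,w,w)$.
\For{$k=0,1,\dots$}
\State Set $n_k=2^kQ$ and $s=\textsc{Audit}(\Cert_k,n_k)$.
\State Set $\Cert'=\textsc{Reduce}(\Cert_k,s,n_k)$ if $s>0$, and $\Cert'=\Cert_k$ otherwise.
\State Set $s'=\textsc{Audit}(\Cert',n_k)$.
\State Set $\Cert_{k+1}=\Cert'$ if $s'<s$, and $\Cert_{k+1}=\Cert_k$ otherwise.
\State Idle until this epoch has lasted $8n_k$ rounds.
\EndFor
\State \textbf{Output} after any round: the point kept by the last completed epoch ($w$ if there is none).
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal Byzantine Training of Every Order]\label{thm:main}
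Assume that $\K$ has diameter at most $D$ and that Eqs.~\eqref{eq:var}, \eqref{eq:het} and \eqref{eq:model} hold. Then, for every Byzantine strategy and every $T\ge1$, the output of Algorithm~\ref{alg:main} after $T$ rounds satisfies
\[
\textnormal{ExcessLoss}\le O\left(\frac{D\,\omega(D/T^{3/2})}{\sqrt T}+\frac{D\sigma}{\sqrt T}\sqrt{\delta+\frac1m}+\sqrt\delta D\xi\right).
\]
The algorithm does not use $\omega$, $\sigma$, $\xi$ or $T$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. Substituting the examples of Section 2 gives the following.

\begin{corollary}\label{cor}
With Hessians (Example 2), Algorithm~\ref{alg:main} attains Eq.~\eqref{eq:second}. With derivatives of order $p$ (Example 3), its excess loss is
\[
O\Bigg(\frac{L_pD^{p+\gamma}}{T^{(3(p+\gamma)-2)/2}}+\sum_{j=2}^p\frac{\sigma_jD^j}{T^{(3j-2)/2}}+\frac{D\sigma}{\sqrt T}\sqrt{\delta+\frac1m}+\sqrt\delta D\xi\Bigg).
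\]
\end{corollary}

\begin{remark}
With gradients only, the optimization term is $LD^2/T^2$. Compared with Eq.~\eqref{eq:DL}, this accelerates the rate, removes $G^*$, and replaces $\tilde\sigma$ by $\sigma$. It requires neither knowledge of $L$ nor two evaluations of one sample.
\end{remark}

\begin{remark}
Let $\gamma=1$, and suppose each worker has $N$ samples whose derivatives are unbiased and have bounded variance in Frobenius norm. Averaging $N/T$ samples per round divides these variance bounds by $N/T$. With the other parameters fixed, Corollary~\ref{cor} reaches $O(\sqrt\delta D\xi)$ plus a term of order $N^{-1/2}$ in order $N^{1/(3p+1)}$ rounds. This is $N^{1/7}$ with Hessians and $N^{1/4}$ with gradients.
\end{remark}

\begin{remark}
The input $\delta$ cannot be removed. Take $m\ge3$ noiseless linear losses on an interval, with $m-1$ slopes equal to $1$ and one equal to $-2m$. The guarantee for $\delta=0$ and the guarantee for $\delta=1/m$, $\xi=0$ require opposite endpoints.
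\end{remark}

\begin{remark}
In Example 2, each pass of Algorithm~\ref{alg:solver} minimizes a convex quadratic over the intersection of $\K$ with a ball. For $p\ge3$ the local problem may be non-convex, and we make no claim about the running time of the $\PS$.
\end{remark}

\section{Lower Bounds}
The following bounds hold even if the algorithm is randomized, knows all parameters, and sends different points to different workers.

\begin{theorem}\label{thm:lower}
Fix $m,\delta,D,\sigma,\xi,T$. In each of the following classes, with the dimension unrestricted, every $T$-round algorithm suffers the stated excess loss for some instance and some Byzantine strategy.
\begin{enumerate}
\item[(a)] For any $\omega$ as in Section 2, the class of Theorem~\ref{thm:main} forces excess loss $\Omega(\varepsilon(T))$.
\item[(b)] Suppose Eqs.~\eqref{eq:var} and \eqref{eq:het} hold, each $\nabla^pf_i$ is $L_p$-Lipschitz, and honest workers report the derivatives of orders $2,\dots,p$ exactly. This class forces excess loss
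\[
\Omega\left(\frac{L_pD^{p+1}}{T^{(3p+1)/2}}+\frac{D\sigma}{\sqrt T}\sqrt{\delta+\frac1m}+\sqrt\delta D\xi\right).
\]
\end{enumerate}
\end{theorem}
The proof, in Appendix~\ref{app:lower}, adapts standard constructions \citep{NY,WS,ASS,K22}. The last two terms come from linear losses, for which one gradient already reveals the sample. No richer oracle can remove them.

\section*{Conclusions and Future Work}
We have determined the minimax rate of Byzantine-robust SCO for every order of local information, and attained it without tuning. The error of the workers' models at distance $D/T^{3/2}$ costs the same as gradient noise of that size on a single machine. The prices of noise and heterogeneity do not depend on the order.

Three questions remain: \textbf{(i)} finding a version with practical constants, since ours are large and the method has not been tested; \textbf{(ii)} obtaining the sharp dependence on $1-2\delta$; \textbf{(iii)} deciding how far the $\sigma_H$ term can be reduced when the Hessian estimates are also unbiased.

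\begin{thebibliography}{99}\small
\bibitem[Agafonov et~al.(2024)]{Agafonov} A.~Agafonov, D.~Kamzolov, A.~Gasnikov, A.~Kavis, K.~Antonakopoulos, V.~Cevher, M.~Tak\'a\v{c}. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. ICLR, 2024.
\bibitem[Alistarh et~al.(2018)]{Alistarh} D.~Alistarh, Z.~Allen-Zhu, J.~Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
\bibitem[Allouah et~al.(2023)]{Allouah} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, J.~Stephan. Fixing by mixing: a recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
\bibitem[Antonakopoulos et~al.(2022)]{Extra} K.~Antonakopoulos, A.~Kavis, V.~Cevher. Extra-Newton: a first approach to noise-adaptive accelerated second-order methods. NeurIPS, 2022.
\bibitem[Arjevani et~al.(2019)]{ASS} Y.~Arjevani, O.~Shamir, R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math.\ Program., 2019.
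\bibitem[arXiv:2612.38183(2026)]{Hull} Robust federated Newton methods via convex hull search. arXiv:2612.38183, 2026.
\bibitem[Blanchard et~al.(2017)]{Blanchard} P.~Blanchard, E.~M. El~Mhamdi, R.~Guerraoui, J.~Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.
\bibitem[Carmon et~al.(2020)]{C20} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, K.~Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
\bibitem[Carmon et~al.(2022)]{C22} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, A.~Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. NeurIPS, 2022.
\bibitem[Carmon et~al.(2024)]{C24} Y.~Carmon, A.~Jambulapati, Y.~Jin, A.~Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. SODA, 2024.
\bibitem[Cutkosky(2019)]{Cutkosky} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
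\bibitem[Dahan and Levy(2024)]{DL} T.~Dahan, K.~Y. Levy. Fault tolerant ML: efficient meta-aggregation and synchronous training. arXiv:2405.14759, 2024.
\bibitem[Diakonikolas et~al.(2019)]{Sever} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, J.~Steinhardt, A.~Stewart. Sever: a robust meta-algorithm for stochastic optimization. ICML, 2019.
\bibitem[Doikov and Nesterov(2020)]{DN} N.~Doikov, Y.~Nesterov. Contracting proximal methods for smooth convex optimization. SIAM J.\ Optim., 2020.
\bibitem[Garg et~al.(2021)]{Garg} A.~Garg, R.~Kothari, P.~Netrapalli, S.~Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. NeurIPS, 2021.
\bibitem[Gasnikov et~al.(2026)]{Survey} A.~V. Gasnikov et~al. How to look inside the black box: a survey of Yu.~E.~Nesterov's contributions. arXiv:2611.07114, 2026.
\bibitem[Gaucher et~al.(2026)]{Gaucher} R.~Gaucher, A.~Dieuleveut, H.~Hendrikx. From inexact gradients to Byzantine robustness: acceleration and optimization under similarity. arXiv:2602.03329, 2026.
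\bibitem[Ghosh et~al.(2020)]{Ghosh} A.~Ghosh, R.~K. Maity, A.~Mazumdar. Distributed Newton can communicate less and resist Byzantine workers. NeurIPS, 2020.
\bibitem[Karimireddy et~al.(2021)]{K21} S.~P. Karimireddy, L.~He, M.~Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
\bibitem[Karimireddy et~al.(2022)]{K22} S.~P. Karimireddy, L.~He, M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
\bibitem[Kovalev and Gasnikov(2022)]{KG} D.~Kovalev, A.~Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.
\bibitem[Lan(2015)]{Lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math.\ Program., 2015.
\bibitem[Lan et~al.(2012)]{LNS} G.~Lan, A.~Nemirovski, A.~Shapiro. Validation analysis of mirror descent stochastic approximation method. Math.\ Program., 2012.
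\bibitem[Monteiro and Svaiter(2013)]{MS} R.~D.~C. Monteiro, B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J.\ Optim., 2013.
\bibitem[Nemirovski et~al.(2010)]{NOR} A.~Nemirovski, S.~Onn, U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. Math.\ Oper.\ Res., 2010.
\bibitem[Nemirovski and Yudin(1983)]{NY} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Shi et~al.(2025)]{Shi} Q.~Shi, J.~Peng, K.~Yuan, X.~Wang, Q.~Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
\bibitem[Woodworth and Srebro(2016)]{WS} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem[Yin et~al.(2018)]{Yin} D.~Yin, Y.~Chen, K.~Ramchandran, P.~Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. ICML, 2018.
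\end{thebibliography}

\appendix
\section{Synchronous Audited Training Analysis}

\subsection{The Error of One Model Round}
\begin{lemma}\label{lem:nu}
For the honest models returned at $y\in\K$, and $r>0$, let
\[
\nu^2:=\sup_{x\in\K\cap B(y,r)}\Big(\|\bar M(x)-\nabla f(x)\|^2+\delta\Var(M^{(i)}(x))\Big)~.
\]
Then, conditionally on the past, $\E\nu^2\le4\kappa\sigma^2+3\delta\xi^2+3\omega(r)^2$.
\end{lemma}
\begin{proof}
Let $\zeta^{(i)}=g^{(i)}-\nabla f_i(y)$, so that
\[
M^{(i)}(x)-\nabla f(x)=\zeta^{(i)}+R^{(i)}(x)+\big(\nabla f_i(x)-\nabla f(x)\big)~.
\]
This gives $\|\bar M(x)-\nabla f(x)\|^2\le2\|\bar\zeta\|^2+2\|\bar R(x)\|^2$. By Eq.~\eqref{eq:het} it also gives
\[
\Var(M^{(i)}(x))\le\frac3{|\G|}\sum_{i\in\G}\big(\|\zeta^{(i)}\|^2+\|R^{(i)}(x)\|^2\big)+3\xi^2~.
\]
Now use Eqs.~\eqref{eq:var} and \eqref{eq:model}, together with $\E\|\bar\zeta\|^2\le\sigma^2/|\G|\le2\sigma^2/m$.
\end{proof}

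\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
\begin{proof}
\textbf{The output is a certificate.} Fix $u\in\K$. Apply the subgradient inequality at $z_t$ to $x_{t-1}$ and to $u$, with weights $1-\tau$ and $\tau$. Since $z_t=(1-\tau)x_{t-1}+\tau w_t$, this gives
\[
f(z_t)\le(1-\tau)f(x_{t-1})+\tau f(u)+\tau\ip{\nabla f(z_t)}{w_t-u}~.
\]
Let $\beta=\alpha_t/\alpha_{0:t}$. Then $\beta\le\tau$ and $x_t=(1-\beta/\tau)x_{t-1}+(\beta/\tau)z_t$. By convexity,
\[
f(x_t)-f(u)\le(1-\beta)\big(f(x_{t-1})-f(u)\big)+\beta\ip{\nabla f(z_t)}{w_t-u}~.
\]
Multiplying by $\alpha_{0:t}$ and summing over $t$ yields
\begin{equation}\label{eq:newcert}
\alpha_{0:n}\big(f(x_n)-f(u)\big)\le\ell_\Cert(u)+\sum_{t=1}^n\alpha_t\ip{\nabla f(z_t)}{w_t-u}=\alpha_{0:n}\,\ell_{\Cert'}(u)~.
\end{equation}

\textbf{The random variable $Z$.} Let $\nu_t$ be the quantity of Lemma~\ref{lem:nu} for the models $M_t^{(i)}$, with center $y_t$ and radius $r=\tau\rho$. Define
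\[
N_t^{(i)}=\alpha_tP_{w_t}\big(g_t^{(i)}-\nabla f_i(z_t)\big)~,\qquad J_t^{(i)}=\alpha_tP_{w_t}\big(\nabla f_i(z_t)-\nabla f(z_t)\big)~.
\]
With $\Lambda$ as in Lemma~\ref{lem:ptma}, set
\[
Z_1=\tau D\Big(\sum_{t=1}^n\nu_t^2\Big)^{1/2},\qquad Z_2=\pn{\bar N}_n~,\qquad Z_3=\sqrt\delta\,\Lambda~,\qquad Z=Z_1+Z_2+Z_3~.
\]
Since $\omega(\tau\rho)\le(4Q)^p\omega(D/n^{3/2})$ and $\tau^2n=Q^2/n$, Lemma~\ref{lem:nu} gives $\E Z_1\le C\varepsilon(n)$.

The quantities $\alpha_t,w_t,z_t$ are fixed before the gradient round. Hence $\bar N$ and each $N^{(i)}$, $i\in\G$, are martingale difference sequences. For any such sequence $N$, Doob's inequality gives $\E\pn{N}_n^2\le5\sum_t\E\|N_t\|^2$. By Eq.~\eqref{eq:lift} and $\alpha_t\le\tau$,
\[
\E\pn{N^{(i)}}_n^2\le\frac{10Q^2D^2\sigma^2}{n}~,\qquad\E Z_2^2\le\frac{10Q^2D^2\sigma^2}{n|\G|}~.
\]
Moreover $\pn{J^{(i)}}_n^2\le n\sum_t\|J_t^{(i)}\|^2$, so Eq.~\eqref{eq:het} gives $\frac1{|\G|}\sum_{i\in\G}\pn{J^{(i)}}_n^2\le2Q^2D^2\xi^2$. Since $X^{(i)}-\bar X=N^{(i)}-\bar N+J^{(i)}$, we obtain $\E\Lambda^2\le CD^2(\sigma^2/n+\xi^2)$. Altogether $\E Z\le C\varepsilon(n)$, whatever the value of $s$.

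\textbf{The aggregation errors.} From now on fix a sample path with $\Gap(\Cert)\le2s$ and $Z\le c_0s$. The constants $C$ in the rest of the proof depend only on $\delta_0$. For $w\in W_t$, the point $(1-\tau)x_{t-1}+\tau w$ lies in $\K\cap B(y_t,\tau\rho)$. Lemma~\ref{lem:solver} therefore gives
\begin{equation}\label{eq:hint}
\|h_t-\nabla f(z_t)\|\le C\nu_t~,\qquad\max_{u\in W_t}\ip{h_t}{w_t-u}\le C\rho\,\nu_t~.
\end{equation}
If $\delta=0$, then $\hat X=\bar X$. Otherwise $\Lambda/\Theta=1000\sqrt\delta Z_3/s\le1000c_0$, so Lemma~\ref{lem:ptma} applies when $c_0$ is small. In both cases,
\[
\pn{\hat X-\bar X}_n\le0.012\,s+64000\,Z_3^2/s~.
\]
Let $E_t=\alpha_tP_{w_t}(\hat g_t-\nabla f(z_t))=\hat X_t-\bar X_t+\bar N_t$, and let $e=D(\sum_t\alpha_t^2\|\hat g_t-h_t\|^2)^{1/2}$. Then $\pn{E}_n\le\pn{\hat X-\bar X}_n+Z_2$. By Eqs.~\eqref{eq:lift} and \eqref{eq:hint}, $e\le\pn{E}_n+CZ_1$. For small enough $c_0$ we conclude that
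\begin{equation}\label{eq:small}
\pn{E}_n\le s/50~,\qquad e\le s/50~.
\end{equation}

\textbf{The regret.} Let $u_t=\Pi_\K(v_{t-1}-\eta\alpha_th_t)$, which belongs to $W_t$. The optimality conditions of the projections defining $v_t$ and $u_t$ give, for every $u\in\K$,
\begin{align*}
2\eta\alpha_t\ip{\hat g_t}{v_t-u}&\le\|v_{t-1}-u\|^2-\|v_t-u\|^2-\|v_{t-1}-v_t\|^2~,\\
2\eta\alpha_t\ip{h_t}{u_t-v_t}&\le\|v_{t-1}-v_t\|^2-\|u_t-v_t\|^2-\|v_{t-1}-u_t\|^2~.
\end{align*}
Young's inequality gives $2\eta\alpha_t\ip{\hat g_t-h_t}{u_t-v_t}\le\eta^2\alpha_t^2\|\hat g_t-h_t\|^2+\|u_t-v_t\|^2$. Adding the three inequalities,
\[
\alpha_t\ip{\hat g_t}{u_t-u}\le\frac{\|v_{t-1}-u\|^2-\|v_t-u\|^2-\|v_{t-1}-u_t\|^2}{2\eta}+\frac{\eta\alpha_t^2}{2}\|\hat g_t-h_t\|^2~.
\]
Let $n'$ be the number of steps with $\alpha_t<\tau$. At each such step, continuity and the maximality of $\alpha_t$ imply $\|v_{t-1}-u_t\|=\rho$. Summing, with $\eta=D^2/s$ and $\rho^2=16D^2/n$,
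\begin{equation}\label{eq:r1}
\sum_t\alpha_t\ip{\hat g_t}{u_t-u}\le\frac s2-\frac{8sn'}{n}+\frac{e^2}{2s}~.
\end{equation}
Next, Eq.~\eqref{eq:hint}, the bound $\|w_t-u_t\|\le2\rho$, and Cauchy--Schwarz give
\begin{equation}\label{eq:r2}
\sum_t\alpha_t\ip{\hat g_t}{w_t-u_t}\le C\tau\rho\sum_t\nu_t+2\rho\sum_t\alpha_t\|\hat g_t-h_t\|\le CZ_1+8e~.
\end{equation}
Finally, by Eq.~\eqref{eq:lift},
\begin{equation}\label{eq:r3}
\sum_t\alpha_t\ip{\nabla f(z_t)-\hat g_t}{w_t-u}=-\ip{E_{1:n}}{\phi(u)}\le\sqrt2\,\pn{E}_n~.
\end{equation}
By Eq.~\eqref{eq:small}, and for small enough $c_0$, we have $e^2/(2s)+CZ_1+8e+\sqrt2\pn{E}_n\le s/2$. Insert Eqs.~\eqref{eq:r1}--\eqref{eq:r3} and $\ell_\Cert(u)\le2s$ into the identity in Eq.~\eqref{eq:newcert}, and maximize over $u$:
\[
0\le\alpha_{0:n}\Gap(\Cert')\le3s-\frac{8sn'}{n}~.
\]
It follows that $n'\le3n/8$. Hence $\alpha_{0:n}\ge(n-n')\tau\ge Q/2$, and $\Gap(\Cert')\le6s/Q$.
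\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Write $\Gamma_k=\Gap(\Cert_k)$. The function $\varepsilon(\cdot)$, extended to positive reals by Eq.~\eqref{eq:rate}, is nonincreasing. Since $(3p+1)/2\le2p$,
\begin{equation}\label{eq:scale}
\varepsilon(n/\lambda)\le\lambda^{2p}\varepsilon(n)\qquad\text{for all }\lambda\ge1~.
\end{equation}

\textbf{Initialization.} Let $(w,h)$ be the first output of Algorithm~\ref{alg:solver}, and take $\nu$ from Lemma~\ref{lem:nu} with $r=D$. By Lemma~\ref{lem:solver},
\[
\Gamma_0\le\max_{u\in\K}\ip{h}{w-u}+D\|h-\nabla f(w)\|\le CD\nu~.
\]
Thus $\E\Gamma_0\le C\varepsilon(1)$.

\textbf{One epoch.} In epoch $k$ let $\Gamma'=\Gap(\Cert')$ and $Y=|s-\Gamma_k|+|s'-\Gamma'|$. Let $Z$ be as in Lemma~\ref{lem:reduce}, with $Z=0$ if $s=0$. Lemmas~\ref{lem:audit} and \ref{lem:reduce} give $\E[Y+Z]\le C\varepsilon(n_k)$. The selection rule ensures
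\[
\Gamma_{k+1}\le\min\{\Gamma_k,\Gamma'\}+Y~.
\]
If $s>Y+Z/c_0$, then $\Gamma_k\le2s$ and $Z\le c_0s$. Lemma~\ref{lem:reduce} then gives $\Gamma'\le6s/Q\le6(\Gamma_k+Y)/Q$. Otherwise $\Gamma_k\le s+Y\le2Y+Z/c_0$. So on every sample path $\Gamma_{k+1}\le(6/Q)\Gamma_k+C(Y+Z)$, and
\[
\E\Gamma_{k+1}\le\frac{\E\Gamma_k}{2\cdot4^p}+C\varepsilon(n_k)~.
\]
By Eq.~\eqref{eq:scale}, $\varepsilon(n_j)\le4^{p(k-j)}\varepsilon(n_k)$ for $j\le k$, and $\varepsilon(1)\le Q^{2p}4^{pk}\varepsilon(n_k)$. Unrolling the recursion gives $\E\Gamma_{k+1}\le C\varepsilon(n_k)$.

\textbf{Counting rounds.} Both certificates in epoch $k$ have at most $1+n_0+\dots+n_k\le2n_k$ triples. Each audit thus takes at most $3n_k$ rounds, and Algorithm~\ref{alg:reduce} takes $2n_k$. So the epoch fits in $8n_k$ rounds, and it ends at a deterministic time no later than $16n_k$.

If $k$ is the last epoch completed by round $T$, then $T<16n_{k+1}=32n_k$. The excess loss is at most $\E\Gamma_{k+1}\le C\varepsilon(T/32)\le C\varepsilon(T)$. If no epoch is complete, then $T<16Q$, and the excess loss is at most $\E\Gamma_0\le C\varepsilon(1)\le C\varepsilon(T)$.
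\end{proof}

\section{Lower Bound Analysis}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to force each term separately. For the noise and heterogeneity terms we use linear losses on $\K=[-D/2,D/2]$ and constant models. Then $R^{(i)}=0$ and all higher derivatives vanish, so these instances belong to both classes. Each argument has two worlds, in which $f$ has slope $+\mu$ or $-\mu$. An output is \emph{wrong} in a world if its product with the slope is nonnegative. Every output is wrong in at least one world, and a wrong output costs at least $\mu D/2$.

\textbf{Heterogeneity.} Let $b=\delta m\ge1$ and $\lambda=\xi\sqrt{(m-b)/b}$. Let $b$ workers report slope $\lambda$, another $b$ report $-\lambda$, and the rest report $0$. Either nonzero group can be the Byzantine one. In both worlds Eq.~\eqref{eq:het} holds, and $\mu=\xi\sqrt{b/(m-b)}\ge\sqrt\delta\,\xi$. The replies are identical, so one world has excess loss at least $\sqrt\delta D\xi/4$.

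\textbf{Noise.} Under $\mathcal P_\pm$, let a sampled slope equal $\pm\sigma/\sqrt q$ with probability $q$, and $0$ otherwise. Its variance is at most $\sigma^2$, and $\mu=\sigma\sqrt q$.

First take $q=1/(4mT)$ and no Byzantine workers. In both worlds, all replies vanish with probability at least $3/4$. So in one world the output is wrong with probability at least $3/8$. This forces $\Omega(D\sigma/\sqrt{mT})$.

Next, for $\delta>0$, take $q=\delta/(4T)$. Put $\pi=1-(1-q)^T\le\delta/4$ and $\beta=\pi/(1+\pi)$. In world $\pm$, make each worker Byzantine independently with probability $\beta$. A Byzantine worker reports a sequence drawn from $\mathcal P_\mp^T$, conditioned on not being all zero. Since $(1-\beta)\pi=\beta$, the replies have the same law in both worlds. In one world the output is therefore wrong with probability at least $1/2$. By Markov's inequality, $\Pr(|\B|>\delta m)\le1/4$. Hence, for some fixed $\B$ of size at most $\delta m$, the output is wrong with probability at least $1/4$. This forces $\Omega(D\sigma\sqrt{\delta/T})$.

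\textbf{Hiding directions.} For the optimization terms, all workers are honest, identical and noiseless, and $\K=B(0,D/2)\subset\R^d$. Let $e_1,\dots,e_k$ be uniformly random orthonormal vectors, with $k\ge T+1$. Each construction below provides $\theta>0$ and functions $f^{[t]}$, depending only on $e_1,\dots,e_t$, with the following property:
\begin{quote}
If $|\ip{e_j}{y}|\le\theta/4$ for all $j\ge t$, then the replies at $y$ for $f$ and for $f^{[t]}$ coincide.
\end{quote}
Run the algorithm with round $t$ answered according to $f^{[t]}$, and view the output as a query in round $T+1$. A query $y$ in round $t$ is determined by $e_1,\dots,e_{t-1}$ and the algorithm's randomness. Given these, each $e_j$ with $j\ge t$ is a uniform unit vector in a space of dimension at least $d-k$. So $\E\ip{e_j}{y}^2\le D^2/(d-k)$.

For large $d$, Markov's inequality and a union bound show that, with probability at least $1/2$, all these inner products are at most $\theta/4$ in absolute value. On this event the run coincides with the true run, by induction on $t$. The output $\hat x$ then satisfies
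\begin{equation}\label{eq:hidden}
|\ip{e_{T+1}}{\hat x}|\le\theta/4~.
\end{equation}
It remains to bound the excess loss of such an output from below. Averaging then gives a fixed hard instance.

\textbf{Part (a).} Let $k=T+1$, $\theta=D/(8k^{3/2})$, $r_0=\theta/8$ and $\lambda=\omega(r_0)/3$. We may assume $\lambda>0$, since otherwise $\omega\equiv0$. Define
\[
F(x)=\lambda\max_{j\le k}\big(\ip{e_j}{x}-j\theta\big)~,\qquad f(x)=\min_{u\in\R^d}\Big\{F(u)+\frac{\lambda}{2r_0}\|u-x\|^2\Big\}~.
\]
The function $F$ is convex and $\lambda$-Lipschitz. So its Moreau envelope $f$ is convex and continuously differentiable, with $\|\nabla f\|\le\lambda$ and $F-\lambda r_0/2\le f\le F$. The minimizing $u$ lies within $r_0$ of $x$.

At $y$, the workers return $M(x)=\nabla f(\Pi_{B(y,r_0)}(x))$. The remainder vanishes on $B(y,r_0)$ and has norm at most $2\lambda$ elsewhere. Since $(1+\delta)4\lambda^2\le\omega(r_0)^2$, Eq.~\eqref{eq:model} holds.

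Define $f^{[t]}$ in the same way, using only the indices $j\le t$. If $|\ip{e_j}{y}|\le\theta/4$ for $j\ge t$, then $|\ip{e_j}{x}|\le\theta/2$ for $j\ge t$ and $x\in B(y,2r_0)$. On that ball, no term with $j>t$ exceeds the term $j=t$. The gradients of $f$ and $f^{[t]}$ therefore agree on $B(y,r_0)$, as required.

Under Eq.~\eqref{eq:hidden}, $f(\hat x)\ge-\lambda(\theta/4+k\theta+r_0/2)$. At the point $-\frac{D}{2\sqrt k}\sum_je_j\in\K$, the value of $f$ is at most $-\lambda(\frac D{2\sqrt k}+\theta)$. The excess loss is thus at least $3\lambda D/(8\sqrt k)$. Finally, $r_0\ge D/(256\,T^{3/2})$ gives $3\lambda\ge256^{-p}\omega(D/T^{3/2})$.

\textbf{Part (b).} Let $k=2T+3$, $\theta=D/(2k^{3/2})$ and $\lambda=L_p/(2^{p+1}(p+1)!)$. Write $\chi_j(x)=\ip{e_j}{x}$ for $j\ge1$ and $\chi_0\equiv k\theta$, and define
\[
f(x)=\lambda\sum_{j=0}^{k-1}\big(\chi_j(x)-\chi_{j+1}(x)-\theta\big)_+^{p+1}~.
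\]
This function is convex. Let $\Phi$ be the linear part of the map $x\mapsto(\chi_j(x)-\chi_{j+1}(x))_j$, so that $\|\Phi\|\le2$. For every unit vector $u$,
\[
\big|(\nabla^pf(x)-\nabla^pf(y))[u]^p\big|\le\lambda(p+1)!\sum_j|(\Phi(x-y))_j|\,|(\Phi u)_j|^p\le L_p\|x-y\|~.
\]
Let $f^{[t]}$ keep the terms $j\le t-1$. If $|\ip{e_j}{y}|\le\theta/4$ for $j\ge t$, all other terms vanish near $y$, as required.

The point $\sum_{j=1}^k(k-j)\theta e_j$ lies in $\K$ and has value $0$, so $\min_\K f=0$. Under Eq.~\eqref{eq:hidden},
\[
\sum_{j=0}^{T}\big(\chi_j(\hat x)-\chi_{j+1}(\hat x)-\theta\big)\ge k\theta-\frac\theta4-(T+1)\theta\ge(T+1)\theta~.
\]
Jensen's inequality gives $f(\hat x)\ge\lambda(T+1)\theta^{p+1}=\Omega\big(L_pD^{p+1}/T^{(3p+1)/2}\big)$.
\end{proof}

\end{document}
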